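# Which matchings of probability measures are coherent? An axiomatic characterization of quantile-preserving transports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate transport maps are usually justified by a cost they minimize or an ordering they respect. We ask which maps remain when one imposes consistency alone. We consider rules that select a transport map for every pair of densities, and require that the selected maps compose, that half of a selected displacement is again selected, and that the selection is stable under weak convergence. These requirements mention no cost, no order and no convex function.

We prove that, in dimension at least three, they hold if and only if the rule preserves Monge–Kantorovich quantiles with respect to one fixed regular reference, which may be spread over infinitely separated scales. If the rule also treats product measures coordinatewise and commutes with rotations, then it is unique: it preserves the quantiles based on the standard Gaussian. The dimension threshold is sharp. In the plane, we construct a rule that meets the three requirements and comes from no reference.

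## 1 Introduction

**Choosing a matching.** De Lara and Ganassali (2025) compare three multivariate versions of the monotone rearrangement:

- the cyclically monotone map $\mathrm{CM}(\mu,\nu)$ (Brenier, 1991; McCann, 1995);
- the triangular Knothe–Rosenblatt map $\mathrm{KR}(\mu,\nu)$;
- the quantile-preserving map $\mathrm{QP}(\mu,\nu;p_0)=\mathrm{CM}(p_0,\nu)\circ\mathrm{CM}(p_0,\mu)^{-1}$, built on the quantiles of Chernozhukov et al. (2017).

They ask what a good matching is, and proceed by listing the properties of each candidate. Such a comparison cannot exclude a better fourth construction, and it leaves the reference $p_0$ free. We start instead from the properties, and determine every construction that has them.

**Link with counterfactual reasoning.** Suppose that an analyst knows the law of a vector of outcomes under each treatment, and pairs individuals across treatments by a fixed rule. The pairings describe a single population only if they compose (Dance and Bloem-Reddy, 2025). If half a dose moves everyone half of the way, the rule should recover this from the marginals. Finally, since marginals are estimated, the answer should be insensitive to small errors. We call a rule with these three properties *coherent*.

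Our main result, Theorem 4.1, classifies coherent rules for $d\ge3$. It can be read as a converse to Brenier's theorem, since the reference and the convex potentials are extracted from the rule itself. Theorem 4.3 shows that the classification fails for $d=2$, and Theorem 4.4 singles out the Gaussian reference.

**Paper outline.** Section 2 states the requirements and tests the classical transports against them. Section 3 extends quantile preservation to references with several scales. Section 4 contains the classification and its consequences. Section 5 discusses scope and earlier work. All proofs are in the appendix.

### Basic notation

Let $\mathcal P_c$ be the set of compactly supported probability measures on $\mathbb R^d$, and $\mathcal D\subset\mathcal P_c$ the set of those with a density. Convergence in $\mathcal P_c$ means weak convergence with supports in a common compact set. We write $T\sharp\mu$ for the pushforward, $\mathcal L(X)$ for the law of $X$, and $\lambda$ for the uniform law on $U=(0,1)^d$. Maps that agree almost everywhere are identified. The function $\iota_K$ equals $0$ on $K$ and $+\infty$ elsewhere, and $\psi^*$ is the convex conjugate of $\psi$. Throughout, $d\geq2$.

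## 2 Three requirements on a matching rule

### 2.1 Definitions

**Definition 2.1 (Coherent rule).** A *matching rule* $\mathsf T$ assigns to all $\mu,\nu\in\mathcal D$ a Borel map $\mathsf T(\mu,\nu)$ pushing $\mu$ to $\nu$. It is *coherent* if it satisfies the following for all $\mu,\nu,\rho\in\mathcal D$.

1. (Path independence) $\mathsf T(\mu,\rho)=\mathsf T(\nu,\rho)\circ\mathsf T(\mu,\nu)$.
2. (Interpolation) If $M=\frac12(\mathrm{Id}+\mathsf T(\mu,\nu))$, then $M\sharp\mu\in\mathcal D$ and $\mathsf T(\mu,M\sharp\mu)=M$.
3. (Stability) If $\nu_k\in\mathcal D$ converges in $\mathcal P_c$, then $\mathsf T(\mu,\nu_k)$ converges in $\mu$-probability.

The limit in (3) need not have a density. For instance, when an empirical measure is smoothed, the matching must settle as the bandwidth vanishes, whatever the kernel.

### 2.2 The classical transports

**Proposition 2.2.** Let $p_0$ have a density, let $\gamma_d$ be the standard Gaussian, and let $H(x)=(x_1,x_2+x_1^2,x_3,\dots,x_d)$. The following table holds.

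| Rule | Path independence | Interpolation | Stability |
|---|---|---|---|
| $\mathrm{QP}(\mu,\nu;p_0)$ | yes | yes | yes |
| $\mathrm{CM}(\mu,\nu)$ | no | yes | yes |
| $\mathrm{KR}(\mu,\nu)$ | yes | yes | no |
| $H^{-1}\circ\mathrm{QP}(H\sharp\mu,H\sharp\nu;\gamma_d)\circ H$ | yes | no | yes |

Thus no requirement follows from the other two, and interpolation is common to all three classical transports.

### 2.3 Quantile systems

A coherent rule can be described by realizing all laws on one population, as production functions do for potential outcomes.

**Definition 2.3 (Quantile system).** A *quantile system* is a family of random vectors $g_\nu\sim\nu$, $\nu\in\mathcal P_c$, on one probability space, such that:

- (a) $g_{\nu_k}\to g_\nu$ in probability whenever $\nu_k\to\nu$ in $\mathcal P_c$;
- (b) $\mathcal C=\{g_\nu:\nu\in\mathcal P_c\}$ is a convex cone;
- (c) for $\mu,\nu\in\mathcal D$, $g_\nu$ is a function of $g_\mu$, and $g_\mu+g_\nu$ has a density.

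It *induces* the rule defined by $g_\nu=\mathsf T(\mu,\nu)\circ g_\mu$.

**Lemma 2.4.** A rule is coherent if and only if it is induced by a quantile system. The system can be taken on $(U,\lambda)$ with $g_\lambda=\mathrm{Id}$.

## 3 Quantile preservation with a layered reference

Ordinary references do not give all coherent rules. One must also allow the limits of references of the form $\mathcal L(e^{kL}Z)$ as $k\to\infty$, where $L$ is a random level. We describe these limits directly.

### 3.1 Layered cyclic monotonicity

A *layered reference* is a probability measure $q$ on $E=\mathbb R\times(\mathbb R^d\setminus\{0\})$. We write $(L,Z)\sim q$. Seen from a given level, all lower levels sit at the origin. Accordingly, for $e=(s,z)$ and $e'=(s',z')$, we set
$$\Delta(e,e')=z\,\mathbf 1_{s\ge s'}-z'\,\mathbf 1_{s'\ge s}.$$

**Definition 3.1.** A bounded random vector $X$, defined jointly with $(L,Z)$, is *layered CM* if, for every $m$ and independent copies $(L_i,Z_i,X_i)_{i\le m}$,
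$$\sum_{i:\,L_i=\max_jL_j}\langle Z_i,X_i-X_{i+1}\rangle\ge0\quad\text{a.s.},\qquad X_{m+1}=X_1.\tag{1}$$
It is *monotone* if this holds for $m=2$, that is, $\langle\Delta,X_1-X_2\rangle\ge0$ a.s.

**Definition 3.2.** A *layered potential* is a family $\psi=(\psi_s)_{s\in\mathbb R}$ of lower semicontinuous convex functions $\mathbb R^d\to[0,+\infty]$, infinite outside a common compact set, such that
$$s<t\ \text{ and }\ \psi_s(x)<\infty\quad\Longrightarrow\quad\psi_t(x)=0.$$
We write $\Gamma_\psi(s,z)$ for the set of maximizers of $\langle z,\cdot\rangle-\psi_s$, taken to be empty if $\psi_s\equiv+\infty$.

Rockafellar's theorem on cyclically monotone sets extends as follows.

**Lemma 3.3.** $X$ is layered CM if and only if $X\in\Gamma_\psi(L,Z)$ a.s. for some layered potential $\psi$.

**Definition 3.4.** The reference $q$ is *regular* if, for every layered potential $\psi$, the set $\Gamma_\psi(L,Z)$ a.s. has at most one point.

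Since $\Gamma_\psi(s,z)=\partial\psi_s^*(z)$ when $\psi_s\not\equiv+\infty$, regularity holds whenever $Z$ has a conditional density given $L$.

### 3.2 Layered quantile-preserving rules

**Theorem 3.5.** Let $q$ be regular. For each $\nu\in\mathcal P_c$ there is exactly one layered CM coupling of $q$ and $\nu$, and it is induced by a map $\mathrm{CM}(q,\nu):E\to\mathbb R^d$. These maps form a quantile system, and so induce a coherent rule, denoted by $\mathrm{QP}(\cdot,\cdot;q)$.

Moreover, there are laws $p_k$ with densities such that $\mathrm{QP}(\mu,\nu;p_k)\to\mathrm{QP}(\mu,\nu;q)$ in $\mu$-probability for all $\mu,\nu\in\mathcal D$.

**Example 3.6.** If $L$ is constant, we call $q$ *ordinary* and identify it with $p_0=\mathcal L(Z)$. We then recover $\mathrm{QP}(\cdot,\cdot;p_0)$.

With two levels, one first transports the upper level, with the lower one collapsed to an atom at the origin. The mass sent to that atom is then matched with the lower level by a second optimal transport.

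If $L$ is atomless, $\mathrm{CM}(q,\nu)(s,z)$ is the point with outer normal $z$ of a convex set $K_s$ that grows with $s$. This is the transport by Gauss maps of Bogachev and Kolesnikov (2009).

**Proposition 3.7 (The rule determines the reference).** If two regular references induce the same rule, they can be coupled so that, for two independent draws, their vectors $\Delta$ are a.s. positively proportional. If one of them is ordinary, then so is the other, and they differ by a map $z\mapsto\alpha z+b$ with $\alpha>0$.

In particular, layers produce rules that no ordinary reference gives.

## 4 When coherent rules are quantile-preserving

### 4.1 Dimension at least three

**Theorem 4.1 (Classification).** Let $d\ge3$. A matching rule is coherent if and only if it equals $\mathrm{QP}(\cdot,\cdot;q)$ for a regular layered reference $q$.

The proof has three parts. First, interpolating trajectories cannot collide. The differences between the potential outcomes of two individuals therefore fill a half-space, whose normal gives a direction from one individual to the other. Second, for $d\ge3$, these directions can be triangulated into positions $(L,Z)$. Every potential outcome is then monotone in the position. Third, we upgrade monotonicity to cyclic monotonicity by looking at subpopulations concentrated near finitely many positions.

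The theorem has a causal consequence that none of the requirements mentions.

**Corollary 4.2 (No counterfactual cycles).** Let $d\ge3$, and let $(g_\nu)$ be a quantile system on $(\Omega,\mathbb P)$. If $g_\mu$ and $g_\nu$ have the same law under some $\tilde{\mathbb P}\ll\mathbb P$, then $g_\mu=g_\nu$ $\tilde{\mathbb P}$-a.s.

In words, a treatment that leaves the outcome law of a subpopulation unchanged affects nobody in that subpopulation.

### 4.2 The planar case

**Theorem 4.3.** For $d=2$, there is a quantile system that violates the conclusion of Corollary 4.2. The coherent rule it induces differs from $\mathrm{QP}(\cdot,\cdot;q)$ for every regular layered reference $q$.

The population in this example lives on a surface where directions are globally defined but lengths double after one turn around a point. As with Desargues' theorem in projective geometry, triangulation is automatically consistent in space and can fail in the plane.

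### 4.3 Choosing the reference

A rule is *coordinatewise* if, for product measures $\mu,\nu$, the map $\mathsf T(\mu,\nu)$ applies the univariate monotone rearrangement to each coordinate. It *commutes* with an invertible matrix $R$ if $\mathsf T(R\sharp\mu,R\sharp\nu)=R\circ\mathsf T(\mu,\nu)\circ R^{-1}$ for all $\mu,\nu$.

**Theorem 4.4 (A unique rule).** Let $d\ge3$.

1. A rule is coherent and coordinatewise if and only if it equals $\mathrm{QP}(\cdot,\cdot;p_0)$ for a product $p_0$ of atomless laws on $\mathbb R$. Every such product is regular.
2. Exactly one of these rules commutes with all rotations, namely $\mathrm{QP}(\cdot,\cdot;\gamma_d)$.

**Proposition 4.5 (Units matter).** For $d\ge2$, no coherent rule commutes with $\mathrm{diag}(2,1,\dots,1)$.

### 4.4 Take-home message

With three or more outcomes, accepting Definition 2.1 amounts to accepting quantile preservation. If the outcomes share a meaningful Euclidean scale, Theorem 4.4 leaves a single coordinatewise rule. If the matching must not depend on the units of each outcome, one of the three requirements has to be abandoned. The KR rule abandons stability.

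## 5 Further discussions

### 5.1 On the scope of the results

The requirements concern a rule defined on all of $\mathcal D$. They constrain the analyst's method and do not make counterfactuals testable. A quantile system supplies production functions, and we make no claim about a causal graph behind them.

Compact supports weaken the hypotheses of the classification. A rule on all densities that is continuous in its target for weak convergence, and path independent, is determined by its restriction to $\mathcal D$.

### 5.2 Related works

The closest work is De Lara and Ganassali (2025), who propose QP maps for counterfactuals and determine which classical transports are path independent. Abdelgalil and Georgiou (2026) study how far compositions of optimal maps are from being optimal.

For an ordinary reference, the "if" part of Theorem 4.1 is essentially known. It underlies generalized geodesics (Ambrosio et al., 2008), linearized optimal transport (Wang et al., 2013) and its stability theory (Delalande and Mérigot, 2023). Regularity in that case is the condition studied by Gigli (2011). The approximation in Theorem 3.5 follows Bogachev and Kolesnikov (2009). As far as we know, the "only if" part and Theorems 4.3 and 4.4 are new.

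Ekeland et al. (2012) characterize maximal correlation risk measures, using a notion of comonotonicity that is defined through a given reference. Faugeras and Rüschendorf (2017) discuss which properties a multivariate quantile should have. In our setting the existence of the reference is the conclusion.

Several ideas in the proof come from elsewhere. The link between absence of collisions and half-spaces appears in Nurbekyan et al. (2020), whose maps built from space partitions are also path independent. Deriving linear scores from convex decision regions goes back to Young (1975) and Gilboa and Schmeidler (2003). The passage to cyclic monotonicity uses a theorem of Saks and Yu (2005) from mechanism design, followed by the argument of Minty (1962).

### 5.3 Open questions

We do not classify coherent rules in the plane, and we do not know whether Theorem 4.4(2) holds there. It would also be interesting to classify rules under a weaker continuity requirement that admits the KR rule.

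## 6 Conclusion

Quantile-preserving maps were introduced as one candidate among several. In dimension at least three, they and their layered versions are the only matchings that compose, interpolate and are stable. Two further symmetry requirements select the Gaussian reference.

## A Proofs of Section 2

**Proof of Lemma 2.4.** A quantile system induces a path independent rule by construction. Stability follows from (a). By (b) and (c), $(g_\mu+g_\nu)/2=g_\rho$ for some $\rho\in\mathcal D$, which is interpolation.

Conversely, let $\mathsf T$ be coherent, and set $g_\nu=\mathsf T(\lambda,\nu)$ for $\nu\in\mathcal D$. Then $g_\nu=\mathsf T(\mu,\nu)\circ g_\mu$. Since $g_\lambda$ preserves $\lambda$ and $g_\lambda\circ g_\lambda=g_\lambda$, we have $g_\lambda=\mathrm{Id}$. Interpolation gives $(g_\mu+g_\nu)/2=g_{M\sharp\mu}$, so (c) holds.

By stability, $g$ extends to $\mathcal P_c$ by taking limits. Interlacing sequences shows that the extension is well defined, and a diagonal argument gives (a). Consequently $\mathcal C$ is closed under limits in probability of uniformly bounded sequences. It is closed under midpoints, hence convex, and it contains the constants.

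Let $X\in\mathcal C$. Convexity gives $tX\in\mathcal C$ for $t\in[0,1]$. For $t>1$, let $Y\in\mathcal C$ have the law of $tX$. Then $Y/t\in\mathcal C$ has the law of $X$, so $Y=tX$. This proves (b). ∎

**Proof of Proposition 2.2.** The first row is the ordinary case of Theorem 3.5, whose proof does not use this proposition.

Interpolation and stability involve one source $\mu$ at a time, and $\mathrm{CM}(\mu,\cdot)=\mathrm{QP}(\mu,\cdot;\mu)$. So CM has both properties. If $A,B$ are non-commuting positive definite matrices, they are CM maps while $BA$ is not a gradient. So CM is not path independent.

KR is path independent by De Lara and Ganassali (2025). Its midpoint map $M$ is triangular, and $M_k$ increases in $x_k$ at rate at least $1/2$. Each successive conditional law of $M\sharp\mu$ therefore has a density, and $M=\mathrm{KR}(\mu,M\sharp\mu)$ by uniqueness. For instability, let $\mu$ be uniform on $[-1,1]^d$ and
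$$T_k(x)=\big(x_1/k,\ (-1)^kx_1+x_2/k,\ x_3,\dots,x_d\big).$$
These are KR maps. The laws $T_k\sharp\mu$ converge, but the maps do not.

The last rule is given by the continuous family $g_\nu=H^{-1}\circ\mathrm{CM}(\gamma_d,H\sharp\nu)$, so it is path independent and stable. If it interpolated, this family would be a convex cone containing the constants. The law $\frac12(\delta_0+\delta_{e_1})$ and its translate by $e_1$ would then split the population in the same way. But they split it along $\{z_1+z_2=0\}$ and $\{z_1+3z_2=0\}$ respectively. ∎

## B Proofs of Section 3

We modify the topology of $E$ by making each atom of $\mathcal L(L)$ an isolated level. The space remains Polish and has the same Borel sets. The sum in (1) is continuous at every tuple whose top level is isolated or attained only once. This covers almost every tuple under any coupling with first marginal $q$. We use three elementary facts.

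**(F1)** A weak limit of uniformly bounded layered CM couplings is layered CM, provided the limit has first marginal $q$. This follows from the continuity just noted.

**(F2)** If $\mathcal L(V,X_k)\to\mathcal L(V,f(V))$ weakly, with $V$ fixed and $f$ Borel, then $X_k\to f(V)$ in probability.

**(F3)** If $(K_s)$ is a non-decreasing family of compact subsets of a ball, then $K_s=\bigcap_{t>s}K_t=\overline{\bigcup_{t<s}K_t}$ for all $s$ outside a countable set $J$. Indeed, $s\mapsto\mathrm{dist}(x,K_s)$ is monotone for each rational $x$. We always take $J$ dense. For a layered potential and $K_s=\overline{\{\psi_s<\infty\}}$, it follows that $\psi_s=\iota_{K_s}$ for $s\notin J$.

**Proof of Lemma 3.3.** Suppose $X\in\Gamma_\psi(L,Z)$, and let $s$ be the top level in (1). For every $i$,
$$\langle Z_i\mathbf 1_{L_i=s},X_i-X_{i+1}\rangle\ge\psi_s(X_i)-\psi_s(X_{i+1}),$$
because $\psi_s(X_i)=0$ when $L_i<s$. All terms are finite, and summing gives (1).

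Conversely, let $X$ be layered CM. Let $K_s$ be the closed convex hull of the support of $X$ on $\{L\le s\}$. If $s$ is not an atom, set $\psi_s=\iota_{K_s}$.

If $s$ is an atom, (1) shows that $(X,Z\mathbf 1_{L=s})$ has cyclically monotone support on $\{L\le s\}$. By Rockafellar (1970, Theorem 24.8), this support lies in the graph of $\partial f$ for a closed proper convex $f$. Set $\psi_s=f+\iota_{K_s}-\min_{K_s}f$. On $\{L<s\}$ the point $X$ minimizes $f$, so $\psi_s$ vanishes on $K_t$ for $t<s$. Hence $\psi$ is a layered potential, and $X\in\Gamma_\psi(L,Z)$ a.s. on the atoms.

Off the atoms, a.s. $L\notin J$, so $X\in\bigcap_{t>L,\,t\in\mathbb Q}K_t=K_L$. By (1) with $m=2$ and Fubini's theorem, $\langle Z,X-y\rangle\ge0$ for all $y\in K_L$. So again $X\in\Gamma_\psi(L,Z)$. ∎

The next two lemmas provide property (c). Say that a finitely valued $F$ is *compatible* with $Y$ if, for every $t>0$, $F$ is a.s. a function of $Y+tF$.

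**Lemma B.1.** Let $Y$ have a density, and let $X$ be a limit in probability of vectors compatible with $Y$. Then $X$ is a function of $Y$, and $X+Y$ has a density.

*Proof.* Let $F$ be compatible, with values $x_i$. Let $\rho_i$ be the density of $Y$ on $\{F=x_i\}$, and $\rho=\sum_i\rho_i$. Compatibility says that $\min(\rho_i(\cdot-tx_i),\rho_j(\cdot-tx_j))=0$ a.e. for $i\ne j$. Letting $t\to0$ in $L^1$ gives $\min(\rho_i,\rho_j)=0$. So $F$ is a function of $Y$, and so is the limit $X$.

Taking $t=1$ shows that the density of $Y+F$ is a rearrangement of $\rho$. Hence $\mathbb P(Y+F\in O)\le c|O|+\int(\rho-c)_+$ for every $c>0$ and open $O$. This bound passes to $Y+X$, which therefore has a density. ∎

Say that $q$ has *no ties* if, for every $v\ne0$, the variable $\langle v,Z\rangle$ is a.s. nonzero and has an atomless law on each atom of $L$.

A regular reference has no ties. For the first condition, take $\psi_s=\iota_{[0,v]}$ for all $s$. To exclude an atom $c$ at level $s$, replace $\psi_s$ by $\tau v\mapsto c\tau+|c|$ on $[0,v]$, and $\psi_t$ by $+\infty$ for $t<s$.

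**Lemma B.2.** If $q$ has no ties, $Y$ is monotone, and $F$ is monotone and finitely valued, then $F$ is compatible with $Y$.

*Proof.* Fix $i\neq j$, and put $A_i=\{F=x_i\}$ and $v=x_i-x_j$. Then $\langle v,\Delta\rangle\ge0$ a.e. on $A_i\times A_j$. For each atom $s$ on which both $A_i$ and $A_j$ have positive probability, there is thus a number $c_s$ such that, at level $s$, $\langle v,Z\rangle\ge c_s$ on $A_i$ and $\langle v,Z\rangle\le c_s$ on $A_j$. Put $c_s=0$ for all other levels. As $\varepsilon\downarrow0$, the events
$$\Omega_\varepsilon=\big\{\min(|\langle v,Z\rangle|,|\langle v,Z\rangle-c_L|)\ge\varepsilon|Z|\big\}$$
increase to an event of full probability. For a.e. pair in $(A_i\cap\Omega_\varepsilon)\times(A_j\cap\Omega_\varepsilon)$, we have $\langle v,\Delta\rangle\ge\varepsilon|\Delta|>0$. Since $Y$ is monotone, the two values of $Y+tF$ are then at distance at least $t\varepsilon$. So the laws of $Y+tF$ on $A_i$ and $A_j$ are mutually singular. ∎

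**Proof of Theorem 3.5.**

*Existence.* Let $\xi$ be an independent standard Gaussian vector. The vector $Z^k=e^{kL}(Z+\xi/k)$ has a law $p_k$ with a density. Let $X^k=\mathrm{CM}(p_k,\nu)(Z^k)$. Divide the cyclic monotonicity inequality for $(Z^k,X^k)$ by $e^{k\max_jL_j}$. This shows that the negative part of the sum in (1), computed for $X^k$, tends to $0$ a.s. Any weak limit point of $\mathcal L(L,Z,X^k)$ is therefore layered CM. By Lemma 3.3 and regularity, every layered CM coupling is induced by a map.

*Uniqueness.* Let $\Gamma_\psi(L,Z)=\{X\}$ and $\Gamma_\chi(L,Z)=\{Y\}$ a.s., with $\mathcal L(X)=\mathcal L(Y)$. Put $h_s=\psi_s-\chi_s$, with $\infty-\infty=0$. Adding the two optimality inequalities gives
$$h_L(X)<h_L(Y)\quad\text{on }\{X\ne Y\}.\tag{2}$$
We also note two consequences of Definition 3.2. First, $h_t(X)\le0$ for $t>L$. Second, $h_s(x)>0$ implies $h_t(x)\ge0$ for all $t>s$.

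For $c\ge0$, consider the universally measurable set
$$A_{s,c}=\{x:\ h_s(x)>c,\ \text{or }h_t(x)>0\text{ for some }t>s\}.$$
Suppose $X\in A_{s,c}$ and $X\ne Y$. Then $L\ge s$. If $L>s$, then $h_L(X)\ge0$, so $h_L(Y)>0$ by (2). If $L=s$, then $h_s(Y)>h_s(X)>c$. In both cases $Y\in A_{s,c}$. Since the laws agree, the events $\{X\in A_{s,c}\}$ and $\{Y\in A_{s,c}\}$ coincide a.s. This holds simultaneously for rational $c\geq0$ and $s\in J$, where $J$ and $K_s$ are attached to $\psi$ by (F3).

Now suppose $X\ne Y$ and $h_L(Y)>0$.

- If $L\in J$, choose a rational $c\ge0$ with $h_L(X)\le c<h_L(Y)$. Then $A_{L,c}$ contains $Y$ and not $X$.
- If $L\notin J$, then $Y\notin K_L$, so $Y\notin K_s$ for some $s\in J$ with $s>L$. Then $A_{s,0}$ contains $Y$ and not $X$.

Hence $h_L(Y)\le0$ a.s. on $\{X\ne Y\}$. By symmetry $h_L(X)\ge0$ there. With (2), this gives $X=Y$ a.s.

*Quantile system.* Property (a) follows from tightness, (F1), uniqueness and (F2). Property (b) holds because (1) is linear in $X$. Each $\mathrm{CM}(q,\nu)$ is a limit of finitely valued monotone vectors by (a), so Lemmas B.1 and B.2 give (c).

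*Approximation.* By uniqueness and (F2), $X^k\to\mathrm{CM}(q,\nu)(L,Z)$ in probability, and likewise for $\mu$. So the couplings induced by $\mathrm{QP}(\mu,\nu;p_k)$ converge weakly to the one induced by $\mathrm{QP}(\mu,\nu;q)$. Apply (F2) again. ∎

In any quantile system and for $v\ne0$, the element of $\mathcal C$ that is uniform on the segment $[0,v]$ can be written $r_v\,v$, with $r_v$ uniform on $[0,1]$. The map $v\mapsto r_v$ is continuous in probability. Since $\mathcal C$ is a convex cone containing the constants,
$$r_{tv}=r_v\quad(t>0),\qquad r_{-v}=1-r_v.\tag{3}$$

**Proof of Proposition 3.7.** Couple the references so that their vectors $g_\lambda$ agree. Then all their $g_\nu$ agree, and so do all $r_v$. For two independent draws, monotonicity and the absence of ties show that $\langle v,\Delta\rangle$ a.s. has the sign of the difference of the two values of $r_v$. Letting $v$ range over $\mathbb Q^d\setminus\{0\}$ determines the direction of $\Delta$.

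For three independent draws, $\Delta(e,e')$ and $\Delta(e,e'')$ are parallel with positive probability if $L$ is not constant. For an ordinary reference this has probability zero, since it charges no line. So both references are ordinary or neither is. If both are, three draws form two nondegenerate triangles with parallel sides. The ratio of side lengths is then the same for any two pairs of draws sharing a point, hence a.s. constant. ∎

## C Proofs of Section 4

### C.1 A criterion for regularity

**Lemma C.1.** Suppose $q$ has no ties. Let $\mathcal A$ be the closure in probability of the finitely valued monotone vectors, on a space carrying $(L,Z)$. If $\mathcal A$ contains a bounded $Y$ with a density, then $q$ is regular.

*Proof.* Note that $\mathcal A$ is a convex cone whose bounded elements are monotone. Suppose $\Gamma_\psi(L,Z)$ has at least two points with positive probability. The hypotheses survive conditioning. So we may assume that this holds a.s., and that $L\ge s_0$ for some $s_0$ with $\psi_{s_0}\not\equiv+\infty$.

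*Claim.* If $\chi$ is a layered potential with $\chi_{s_0}\not\equiv+\infty$ and $\Gamma_\chi(L,Z)=\{X\}$ a.s., then $X\in\mathcal A$.

Take $J$ as in (F3) for $\chi$. Choose a sequence $(x_j)$ with $\chi_{s_0}(x_1)<\infty$ such that, for each $s\in J$, the finite points $(x_j,\chi_s(x_j))$ are dense in the graph of $\chi_s$. By (F3), the same then holds for every $s$. Let $F_k$ be the first maximizer of $\langle Z,\cdot\rangle-\chi_L$ among $x_1,\dots,x_k$. It is monotone, by the computation that opens the proof of Lemma 3.3. Moreover $(F_k)$ is a bounded maximizing sequence, so $F_k\to X$ a.s. This proves the claim.

Since $Z\ne0$, Fubini's theorem provides a matrix $B$ such that all matrices $M=\mathrm{Id}\pm B/k$, $k\geq1$, are invertible and, a.s.:

- $\psi_L^*$ is differentiable at each of the points $MZ$;
- each of the functions $\pm\langle BZ,\cdot\rangle$ has a unique maximizer $X^\pm$ on $\Gamma_\psi(L,Z)$.

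The set $\Gamma_\psi(L,Z)$ is not a singleton, so $X^+\ne X^-$. The claim, applied to $\chi_s=\psi_s\circ M^{-\top}$, gives $M^\top\nabla\psi_L^*(MZ)\in\mathcal A$. As $k\to\infty$, these vectors tend to $X^\pm$ (Rockafellar, 1970, Theorem 24.6). Thus $X^\pm\in\mathcal A$.

By Lemmas B.1 and B.2, $W_t=Y+X^-+t(X^+-X^-)$ has a density for each $t\in[0,1]$. Take $t\ne t'$, and let $\tau$ be an independent uniform variable on $\{t,t'\}$. Then $W_\tau$ has a density. It is monotone, since $W_\tau-Y\in\Gamma_\psi(L,Z)$. The same lemmas show that $Y$, $X^+$ and $X^-$ are functions of $W_\tau$. Hence so is $\tau$, which means that the laws of $W_t$ and $W_{t'}$ are mutually singular. We obtain uncountably many mutually singular densities, contradicting the separability of $L^1$. ∎

### C.2 Proof of Theorem 4.1

Sufficiency is Theorem 3.5. For necessity, take the quantile system of Lemma 2.4 on $(U,\lambda)$, so that $\mathrm{Id}\in\mathcal C$.

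**Step 1: a direction between two individuals.** Let $\mathcal F$ be the countable set of $g_\nu$ with $\nu$ finitely supported, with rational atoms and weights. Fix finitely valued Borel versions. Every element of $\mathcal C$ is the a.e. limit of a sequence in $\mathcal F$. Fix such a sequence for each $r_vv$ with $v$ rational.

Let $U_0$ be the set of points $u$ at which these sequences converge to $r_v(u)v$, and which are Lebesgue density points of $\{F=F(u)\}$ for all $F\in\mathcal F$. It has full measure. For $u\ne u'$ in $U_0$, let $H(u,u')$ be the convex cone generated by the vectors $F(u)-F(u')$, $F\in\mathcal F$.

We claim that $u'-u\notin H(u,u')$. Otherwise, some finite nonnegative combination $G$ of elements of $\mathcal F$ satisfies $u+G(u)=u'+G(u')$. The map $X=\mathrm{Id}+G$ belongs to $\mathcal C$. It is a piecewise translation, so its law has a density. By (c), $X$ is injective outside a null set. Yet $X(u+h)=X(u'+h)$ for all $h$ in a set of density one at $0$. This contradiction proves the claim. Hence $H(u,u')$ lies in a closed half-space.

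Call the pair $(u,u')$ *good* if moreover $r_v(u)\ne r_v(u')$ for all rational $v\neq0$. Almost every pair is good. For a good pair, $\overline{H(u,u')}$ contains $(r_v(u)-r_v(u'))v$, hence $v$ or $-v$, for every rational $v$. So it equals a half-space. Let $n(u,u')=-n(u',u)$ be its unit inner normal. For rational $v$,
$$\langle n(u,u'),v\rangle>0\ \Longrightarrow\ r_v(u)>r_v(u').\tag{4}$$
This characterizes $n$ and shows that it is Borel. For every $X\in\mathcal C$,
$$\langle n(u,u'),X(u)-X(u')\rangle\ge0\quad\text{for a.e. }(u,u').\tag{5}$$

**Step 2: two properties of the directions.**

**(ND)** *For each proper linear subspace $\Pi$, $n(u,u')\notin\Pi$ for a.e. pair.*

Take $v\ne0$ orthogonal to $\Pi$, and a basis vector $e_j$. For a.e. pair with $n\in\Pi$, (5) gives $\pm n_j\,\big(r_{v\pm\varepsilon e_j}(u)-r_{v\pm\varepsilon e_j}(u')\big)\ge0$. Let $\varepsilon\to0$ along a sequence giving a.e. convergence. We get $n_j\,(r_v(u)-r_v(u'))=0$ for all $j$. So $r_v(u)=r_v(u')$, which is a null event.

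**(T)** *If $a,b,c$ are pairwise good and $n(a,b)\ne n(a,c)$, then $n(b,c)$ is a nonnegative combination of $n(b,a)$ and $n(a,c)$.*

No vector has a positive inner product with all of $n(b,a)$, $n(a,c)$ and $n(c,b)$. Otherwise a rational one would, and (4) would give $r_v(b)>r_v(a)>r_v(c)>r_v(b)$. So a nontrivial nonnegative combination of these three vectors vanishes. The hypothesis forces the coefficient of $n(c,b)$ to be positive. We refer to this property as "(T) at $a$".

**Step 3: the levels.** Call a non-null set $B$ a *core* if, for a.e. $w\notin B$, the map $n(w,\cdot)$ is a.e. constant on $B$. Any two cores $B,B'$ are nested up to null sets. Otherwise $n$ would be a.e. constant on the non-null set $(B\setminus B')\times(B'\setminus B)$, contradicting (ND).

Let $U_1$ be the full-measure set of points that form a good pair with a.e. point. Let $a\in U_1$, and suppose that $B=\{u:n(a,u)=\theta\}$ is non-null. We show that $B$ is a core. Fix a typical $w\notin B$, and let $\Pi$ be the span of $\theta$ and $n(a,w)$. This subspace is proper because $d\ge3$. By (T) at $a$, $n(b,w)\in\Pi$ for a.e. $b\in B$. By (T) at $w$, $n(b,c)\in\Pi$ for a.e. $b,c\in B$ with $n(w,b)\ne n(w,c)$. By (ND) such pairs are null, as required.

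Since cores are nested, there is at most one such $\theta$. Denote it by $\theta(a)$ and the corresponding set by $B(a)$, with $B(a)=\varnothing$ if there is none. Set $L(a)=\lambda(B(a))$. Both $L$ and $\theta$ are Borel. We claim that
$$B(a)=\{L<L(a)\}\quad\text{up to a null set.}\tag{6}$$
This is clear if $L(a)=0$. Otherwise, a.e. $w\notin B(a)$ satisfies $B(w)\supseteq B(a)$, so $L(w)\ge L(a)$. It remains to see that $N=\{w\in B(a):L(w)\ge L(a)\}$ is null. For $w\in N$, nestedness gives $B(w)\supseteq B(a)\supseteq N$ up to null sets. Hence $n(w,w')=\theta(w)=-\theta(w')$ a.e. on $N\times N$. So $n$ is a.e. constant there, and $N$ is null by (ND).

**Step 4: the positions.** Off the atoms of $L$, we have $L>0$ a.e., and we set $Z=\theta$.

Now let $A=\{L=s\}$ be non-null. If $a\in U_1$ and $L(a)\le s$, then (6) shows that $n(a,\cdot)$ has an atomless law on $A$. This law also charges no proper subspace $\Pi$. Indeed, by (T) at $a$, a.e. two points $u,u'\in A$ with $n(a,u),n(a,u')\in\Pi$ satisfy $n(u,u')\in\Pi$, and (ND) applies.

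We choose a good pair $a,b\in U_1$ with $b\in A$. If $s>0$ we take $L(a)<s$, and if $s=0$ we take $a\in A$. By Fubini's theorem we can arrange that, for a.e. $u\in A$, $n(u,a)\ne n(u,b)$, and also $n(u,a)=\theta(u)$ when $s>0$.

Put $\beta=n(b,a)$. By (T) at $u$, $\beta=t\,n(u,a)-t'\,n(u,b)$ with $t,t'\ge0$. For a.e. $u\in A$, neither direction is parallel to $\beta$, so $t$ and $t'$ are positive and unique. Define
$$Z(u)=t\,n(u,a)=\beta+t'\,n(u,b).$$
Since $d\ge3$, the vectors $\beta,Z(u),Z(u')$ are linearly independent for a.e. $u,u'\in A$. By (T) at $a$ and at $b$,
$$n(u,u')=\alpha Z(u)-\alpha'Z(u')=\delta\,(Z(u)-\beta)-\delta'\,(Z(u')-\beta)$$
with nonnegative coefficients. Linear independence makes all four coefficients equal. So $n(u,u')$ is a positive multiple of $Z(u)-Z(u')$.

Let $q=(L,Z)\sharp\lambda$. Together with (6), we have shown that $n=\Delta/|\Delta|$ a.e. By (5), every element of $\mathcal C$ is monotone. By (ND), $q$ has no ties. Lemma C.1 with $Y=\mathrm{Id}$ now shows that $q$ is regular.

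**Step 5: subpopulations.** Fix a closed ball $K$, and let $\mu$ be equivalent to Lebesgue measure on $K$. The set $\mathcal C_K=\{g_\nu:\nu(K)=1\}$ is compact for convergence in probability.

*For every probability $\lambda'\ll\lambda$, some $X\in\mathcal C_K$ satisfies $X\sharp\lambda'=\mu$.* Indeed, let $S\subset K$ be finite. The map $\nu\mapsto g_\nu\sharp\lambda'$ is a continuous self-map of the simplex of laws on $S$, and it sends each face into itself. It is therefore onto, by Brouwer's theorem. Approximating $\mu$ by finitely supported laws and using compactness proves the assertion.

Give $E$ the topology of Appendix B. Let $O$ be the set of pairs $(e,e')$ whose levels either differ or equal the same atom. This set is open, and $\Delta$ is continuous on it. Call a finite measure $\pi$ on $E\times K$ *monotone* if
$$(\pi\otimes\pi)\big\{(e,e')\in O,\ \langle\Delta(e,e'),x-x'\rangle<0\big\}=0.$$
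This property passes to weak limits and to measures that are absolutely continuous with respect to $\pi$. It holds for $\pi[X]=(L,Z,X)\sharp\lambda$ when $X\in\mathcal C_K$.

Let $q_m$ be the empirical measures of a typical i.i.d. sample from $q$. Then $q_m\to q$, the sample lies in the support of $q$, and any two distinct sample points form a pair in $O$.

Fix $m$. By conditioning on small neighborhoods of the sample points, find $\lambda_k\ll\lambda$ with $(L,Z)\sharp\lambda_k\to q_m$. Choose $X_k\in\mathcal C_K$ with $X_k\sharp\lambda_k=\mu$. Along a subsequence, $(L,Z,X_k)\sharp\lambda_k$ converges to a coupling $\pi_m$ of $q_m$ and $\mu$, and $X_k$ converges to some $X^m\in\mathcal C_K$. The measure $\pi_m+\pi[X^m]$ is monotone.

We now use the following theorem (Saks and Yu, 2005; see also Ashlagi et al., 2010).

> If $f$ maps a convex subset of $\mathbb R^d$ to a finite subset of $\mathbb R^d$ and $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y$, then $f$ is cyclically monotone.

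*The coupling $\pi_m$ is layered CM.* Let $\zeta$ equal $z$ on the top level of $q_m$ and $0$ on the lower levels. Let $C_j$ be the support of $x$ given $\zeta=\zeta_j$. These finitely many sets cover $K$, and $\langle\zeta_i-\zeta_j,x-y\rangle\ge0$ on $C_i\times C_j$. In particular their overlaps lie in hyperplanes. So $\zeta=f(x)$ a.s. for a monotone map $f$ on $K$ with finite range.

By the quoted theorem, $f$ selects from the subdifferential of a convex function. This gives (1) for tuples that reach the top level. If there are lower levels, $\{f=0\}$ agrees a.e. with the convex set of minimizers of that function in $K$. Conditionally on the lower levels, the law of $x$ is therefore again equivalent to Lebesgue measure on a convex body. Induction on the number of levels proves the assertion.

Let $m\to\infty$ along a subsequence such that $\pi_m\to\pi$ and $X^m\to X\in\mathcal C_K$. By (F1) and Theorem 3.5, $\pi$ is the law of $(L,Z,Y)$ with $Y=\mathrm{CM}(q,\mu)(L,Z)$. Moreover $\pi+\pi[X]$ is monotone. Writing primes for an independent copy, we get
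$$\big\langle\Delta\big((L,Z),(L',Z')\big),\,X-Y'\big\rangle\ge0\quad\text{a.s.}\tag{7}$$

**Step 6: identification.** Let $\psi$ and $K_s\subseteq K$ be constructed from $Y$ as in the proof of Lemma 3.3. Fix a typical value $(s,z,x)$ of $(L,Z,X)$. The set $K_s$ has nonempty interior, on which $\psi_s$ is finite. Almost surely, $Y'\in K_s$ if $L'\le s$. If $L'>s$, then $\psi_{L'}$ vanishes on $K_s$, and therefore
$$\langle Z',Y'-c\rangle>0\quad\text{for all }c\in\operatorname{int}K_s.\tag{8}$$

Suppose $x\notin K_s$. The points outside $K_s$ that lie strictly between $x$ and some $c\in\operatorname{int}K_s$ form a nonempty open subset of $K$. With positive probability, $Y'$ belongs to this set. Then $L'>s$ and $\Delta=-Z'$, while (8) gives $\langle Z',x-Y'\rangle>0$. This contradicts (7). So $x\in K_s$.

If $Y'\in\operatorname{int}K_s$, then $L'\le s$ by (8), and $Z'\mathbf 1_{L'=s}\in\partial\psi_s(Y')$. Hence (7) yields
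$$\langle\nabla\psi_s(y)-z,\,y-x\rangle\ge0\quad\text{for a.e. }y\in\operatorname{int}K_s.$$
The convex function $\psi_s-\langle z,\cdot\rangle$ is thus non-decreasing along a.e. open segment from $x$ into $\operatorname{int}K_s$. Being lower semicontinuous, it is minimal at $x$. So $x\in\Gamma_\psi(s,z)$, and regularity gives $X=Y$.

It follows that $X\in\mathcal C$ has law $\mu$, so $g_\mu=\mathrm{CM}(q,\mu)(L,Z)$. Every law in $\mathcal P_c$ is a limit of such $\mu$, and both sides are continuous. The identity therefore holds on all of $\mathcal P_c$, and $\mathsf T=\mathrm{QP}(\cdot,\cdot;q)$. ∎

**Proof of Corollary 4.2.** The property depends only on the joint law of $(g_\mu,g_\nu)$, which is determined by the induced rule. By Theorem 4.1 we may take $g_\nu=\mathrm{CM}(q,\nu)$. Any $\tilde q\ll q$ is regular, and both maps remain layered CM under $\tilde q$. Uniqueness in Theorem 3.5 concludes. This last argument applies to the rules $\mathrm{QP}(\cdot,\cdot;q)$ in every dimension. ∎

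### C.3 Proof of Theorem 4.3

**The population.** Let $\Sigma=\{(r,\theta):r\ge0,\ \theta\in\mathbb R\}$, with all points $r=0$ identified to a single point $o$. Put $z=re^{i\theta}\in\mathbb R^2$. We call each set $\{\alpha\le\theta\le\alpha+\pi\}$ a *half-plane*, and identify it with a Euclidean one through $z$. Let
$$\sigma(r,\theta)=(2r,\theta+2\pi),\qquad \ell=\log r-\kappa\theta,\qquad\kappa=\frac{\log2}{2\pi}.$$
The function $\ell$ is $\sigma$-invariant, and $D=\{\ell<0\}/\sigma$ is a topological disc with center $o$. Any two points of $D$ have lifts in a common half-plane. The segment joining them stays in $\{\ell<0\}$, because $re^{-\kappa\theta}$ is convex on half-planes.

Represent points of $D$ on the *sheet* $-\pi\le\theta<\pi$. Let $P=P_1+P_2$, where
$$dP_1=C e^{\ell}\,d\ell\,d\theta,\qquad dP_2=C(1-\ell)^{-2}\,\mathbf 1_{|\theta|<\pi/2}\,d\ell\,d\theta,$$
and $C$ makes $P$ a probability on $D$.

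A *potential* is a function $\varphi$ on $\Sigma$ that is convex and Lipschitz on each half-plane and satisfies $\varphi\circ\sigma=2\varphi$. Then $\varphi(o)=0$, and $\nabla\varphi$ is $\sigma$-invariant, so it is a bounded random vector on $(D,P)$. These gradients form a convex cone. We show that this cone is a quantile system.

We will use the following observation.

**(S)** *If a potential is affine on a segment $[a,b]$ and differentiable at $a$ and $b$, then its gradients at $a$ and $b$ agree.*

Indeed, after subtracting the tangent at either endpoint, the potential is nonnegative on the half-plane and vanishes at the other endpoint. The directional derivatives at $a$ and $b$ therefore agree on a half-plane of directions.

**Existence.** For $v\ne0$ and $b\in[0,\infty]$, let $H_{v,b}$ equal $(\langle v,z\rangle-2^kb)_+$ on the $k$-th lift of $\{\langle v,z\rangle>0\}$, $k\in\mathbb Z$, and $0$ elsewhere. A half-plane meets at most one lift, so $H_{v,b}$ is a potential. Linear functions of $z$ are potentials, and so are finite maxima of potentials.

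Let $\nu=\sum_i\nu_i\delta_{x_i}$ be finitely supported. For a potential with gradient in $\{x_i\}$ a.e., put $m_i=P(\nabla\varphi=x_i)$. Consider those potentials for which every index $i$ satisfies $m_i\ge\nu_i$ or $\varphi\ge\langle x_i,\cdot\rangle$. This set contains $\max_i\langle x_i,\cdot\rangle$. It is compact for locally uniform convergence, under which gradients converge a.e. Choose $\varphi$ in it minimizing $\int\varphi/r\,dP$.

Suppose $\nabla\varphi$ does not have law $\nu$. Then $m_j<\nu_j$ and $m_i>\nu_i$ for some $i,j$, and so $f=\varphi-\langle x_j,\cdot\rangle\ge0$. For $l\ne j$, let $b_l$ be the least $b$ with $H_{x_l-x_j,b}\le f$. At a point where $f>0$ and $\nabla f=x_l-x_j$, the tangent is $\langle x_l-x_j,\cdot\rangle-b$ with $b\ge0$. It lies below $f$ on the whole lift containing that point. Hence
$$f=\max_{l\ne j}H_{x_l-x_j,b_l}.$$
Increase $b_i$ slightly. Then $m_i$ stays above $\nu_i$, and no other mass decreases. For $l\ne i$, the inequality $\varphi\ge\langle x_l,\cdot\rangle$ persists if it held, since it means $l=j$ or $b_l=0$. But the integral strictly decreases, a contradiction. So $\nabla\varphi\sim\nu$. Compactness extends existence to all of $\mathcal P_c$.

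**Uniqueness.** Let $\nabla\varphi$ and $\nabla\chi$ have the same law, and put $w=\varphi-\chi$. The sign of $w$ is well defined on $D$. Take random points $a,b\sim P$ with $\nabla\varphi(a)=\nabla\chi(b)=x$. Along the segment from $a$ to $b$, the function $\varphi-\langle x,\cdot\rangle$ is non-decreasing and $\chi-\langle x,\cdot\rangle$ is non-increasing. So $w$ is non-decreasing there.

We first show that $w$ cannot be positive on a loop $\Lambda$ winding around $o$. Suppose it is. Let $N$ be the component of $D\setminus\Lambda$ containing $o$, which is relatively compact in $D$. The function $\chi_c(z)=e^{-c}\chi(e^cz)$ is a potential. Choose $c>0$ so small that $w_c=\varphi-\chi_c$ is positive on $\Lambda$ and $e^cN\subset D$. Let $\hat w$ be the value of $w_c$ on the sheet, and set
$$V_j=\{p\in N:\hat w(p)<2^{-j}\},\qquad \alpha_j=P_1(V_j).$$

Put $b'=e^{-c}b$. Since $\nabla\chi_c(b')=x$, the function $w_c$ is non-increasing along the segment from $b'$ to $a$. Lift $b'$ to the sheet. On this segment, $\hat w$ equals $w_c/2$, $w_c$ or $2w_c$. So if $b'\in V_j$, then $\hat w<2^{1-j}$ on the segment. For large $j$ the segment then avoids $\Lambda$, and $a\in V_{j-1}$.

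If in addition $a\notin V_j$, two things follow. First, $b'\notin V_{j+1}$. Second, the segment leaves the sheet, so $a$ or $b$ lies in $\{|\theta|\ge\pi/2\}$, where $P=P_1$. Consequently,
$$P(e^cV_j)-P(V_j)\le P_1(V_{j-1}\setminus V_j)+P_1\big(e^c(V_j\setminus V_{j+1})\big)\le e^c(\alpha_{j-1}-\alpha_{j+1}).$$

On the other hand, dilation by $e^c$ shifts $\ell$ by $c$, and both densities are non-decreasing in $\ell$. Since $w_c$ is Lipschitz and vanishes at $o$, the set $V_j$ contains $\{\ell<-j\log2-C_0\}$ for some constant $C_0$. So, for some $c_0>0$ and all large $j$,
$$(e^c-1)\,\alpha_j+c_0\,j^{-2}\le e^c(\alpha_{j-1}-\alpha_{j+1}).$$
The first term gives $\alpha_{j+1}\le\frac{e^c}{2e^c-1}\alpha_{j-1}$, so $\alpha_j$ decays geometrically. The second gives $\alpha_{j-1}\ge c_0e^{-c}j^{-2}$. This is a contradiction. By symmetry, $w$ is not negative on such a loop either.

Each component $\Omega$ of $\{w\ne0\}$ therefore lifts continuously to $\Sigma$. Let $f_\Omega$ equal the lifted $w$ on $\Omega$ and $0$ elsewhere. Monotonicity along the segment gives $f_\Omega(a)\le f_\Omega(b)$. Since $a$ and $b$ have the same law, equality holds a.s. There are countably many components, so $w$ is a.s. constant on the segment. Then $\varphi$ is affine on it, and (S) gives $\nabla\varphi(b)=x=\nabla\chi(b)$. This proves uniqueness.

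**Coherence.** Let $g_\nu$ be the unique gradient with law $\nu$. Property (b) is clear, and (a) follows from compactness and uniqueness.

Let $t>0$. If $\nabla\varphi+t\nabla\chi$ takes the same value at two points of differentiability, then $\varphi+t\chi$ is affine between them. So $\chi$ is affine there too, and $\nabla\chi$ takes the same value at both points by (S). Every finitely valued gradient is thus compatible with every gradient, and Lemma B.1 gives (c).

**A cycle.** Let $x_k=e^{2\pi ik/3}$ for $k\in\mathbb Z$, and $\varphi=\max_k\langle x_k,\cdot\rangle$. Let $\chi$ be the maximum over $k\in\mathbb Z$ of the functions equal to $(\langle x_k,z\rangle-2^{k/3}\varepsilon)_+$ on $\{|\theta-2\pi k/3|<\pi/2\}$ and to $0$ elsewhere. It is a maximum of three functions $H_{v,b}$, hence a potential.

Take $\varepsilon$ small. Near a fixed point of $D\setminus\{o\}$ on the ray $\theta=(2k+1)\pi/3$, consider the strip
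$$0<\langle x_{k+1}-x_k,z\rangle<(2^{(k+1)/3}-2^{k/3})\,\varepsilon.$$
On it, $\nabla\varphi=x_{k+1}$ and $\nabla\chi=x_k$. Let $\tilde P\ll P$ give mass $1/3$ to each of the strips for $k=0,1,2$. Under $\tilde P$, both gradients are uniform on $\{x_0,x_1,x_2\}$, and they differ a.s. The proof of Corollary 4.2 shows that this is impossible for a rule $\mathrm{QP}(\cdot,\cdot;q)$. ∎

### C.4 Choice of the reference

**Proof of Theorem 4.4.** *Item 1.* Let the rule be coherent and coordinatewise, and keep the notation of Section C.2. Applying the rule to thin boxes and passing to the limit gives $r_{e_i}(u)=u_i$. So $\Delta_i$ has the sign of $u_i-u_i'$ for a.e. pair.

Suppose $B=\{L\le s\}$ satisfies $0<\lambda(B)<1$. For a.e. $w\notin B$, the sign of $w_i-u_i$ is a.e. constant over $u\in B$. Hence, for each $i$, $B$ agrees a.e. with $\{u_i\in I_i\}$ for an interval $I_i$. Taking $i=1,2$ gives $\lambda(B)=\lambda(B)^2$, a contradiction.

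So the reference is ordinary, and $Z_i$ is a.e. a non-decreasing function of $u_i$. The coordinates of $Z$ are therefore independent. They are atomless because there are no ties.

Conversely, let $Z$ have independent coordinates with continuous distribution functions $F_i$. Its law has no ties. The vector $Y=(F_i(Z_i))_i$ is uniform on the cube, and is the limit of its coordinatewise roundings, which are monotone. Lemma C.1 gives regularity. For a product $\nu$, applying the marginal quantile functions of $\nu$ to $Y$ gives a cyclically monotone function of $Z$. This function is $\mathrm{CM}(p_0,\nu)$, so the rule is coordinatewise.

*Item 2.* If $\mathrm{QP}(\cdot,\cdot;p_0)$ commutes with a rotation $R$, then $p_0$ and $R\sharp p_0$ induce the same rule. By Proposition 3.7, $R\sharp p_0$ is again a product. Rotating by $\pi/4$ in a coordinate plane shows that $Z_i+Z_j$ and $Z_i-Z_j$ are independent.

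The Kac–Bernstein theorem states that two independent variables with independent sum and difference are Gaussian with equal variances (see Kagan et al., 1973). So $p_0$ is the image of $\gamma_d$ by a map $z\mapsto\alpha z+b$ with $\alpha>0$, and it induces the same rule. Conversely, the Gaussian rule commutes with rotations because $\gamma_d$ is rotation invariant. ∎

**Proof of Proposition 4.5.** Suppose a coherent rule commutes with $R=\mathrm{diag}(2,1,\dots,1)$. The map $\tau=R^{-1}\circ\mathsf T(\lambda,R\sharp\lambda)$ preserves $\lambda$. Path independence and stability give $g_{R\sharp\nu}=R\,g_\nu\circ\tau$ for all $\nu\in\mathcal P_c$. In particular, $r_{Rv}=r_v\circ\tau$. If $v_1>0$, then (3) and continuity give
$$\|r_v-r_{e_1}\|_{L^1}=\|r_{2^{-k}R^kv}-r_{e_1}\|_{L^1}\longrightarrow0.$$
So $r_v=r_{e_1}$ whenever $v_1>0$, and by continuity $r_{e_2}=r_{e_1}=r_{-e_2}$. This contradicts $r_{-e_2}=1-r_{e_2}$, since $r_{e_2}$ is uniform on $[0,1]$. ∎
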